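# The Least Dose for SPECT Reconstruction of Piecewise Smooth Images over All Absorbing Collimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the least radiation dose with which three-dimensional single-photon emission computed tomography (SPECT) can reconstruct a piecewise Lipschitz activity distribution with regular $C^2$ interfaces. The model is a Poisson model with a detector that records only photon positions, a known background, and no attenuation or scatter. The collimator may be any absorbing mask and may be redesigned adaptively during the examination. We prove that a worst-case squared $L^2$ error $\delta$ requires a dose of order $\delta^{-4}$. This dose is attained by a parallel-hole collimator, swept through all directions, whose blur has width of order $\delta^{1/2}$. Up to a logarithm, the same dose is needed for piecewise constant phantoms. Linear reconstruction with the best nonadaptive collimator requires a dose of order $\delta^{-7}$. For piecewise constant phantoms and a positive background, we also analyze the box-constrained maximum *a posteriori* (MAP) estimate with total variation (TV) regularization. For every $\nu>0$ and a suitable smooth collimator profile, it attains error $\delta$ through a blur of width about $\delta^{1/2}$ at dose $O(\delta^{-5-\nu})$. After one smoothing and sharpening step, it does so at the nearly optimal dose $O(\delta^{-4-\nu})$.

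## 1 Introduction

SPECT estimates the distribution of a radioactive tracer in a patient from the photons that the tracer emits. A gamma camera registers where a photon arrives but not its direction. Directional information is supplied by a collimator, which absorbs almost all of the photons. Narrow holes give sharp projections with few counts, while wide holes give blurred projections with many counts. The dose needed for a given image quality therefore depends on both the collimator and the reconstruction method.

Krol, Li, Shen and Xu [14] developed a preconditioned alternating projection algorithm for the Poisson-TV model with the aim of lowering this dose. From simulations with piecewise constant phantoms and an ideal parallel collimator, they concluded that the administered activity might be 2 to 6 times lower than with the conventional EM-TV algorithm. Their conclusion raises two questions. How far can the dose be lowered by any collimator and any algorithm? How close to that limit are a parallel-hole collimator and the Poisson-TV model?

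Earlier work treats the algorithm and the hardware largely separately. Minimax rates for a prescribed tomographic operator were obtained by Johnstone and Silverman [11] and Korostelev and Tsybakov [12], and for images with $C^2$ edges by Candès and Donoho [4]. In these models, sharp projections cost no photons. Jiang, Raskutti and Willett [10] studied sparse Poisson problems with nonnegative, flux-preserving sensing matrices. On the hardware side, Fessler [9] analyzed linear estimators in pinhole imaging and found that the best aperture is proportional to the desired resolution. Nillius and Danielsson [19] bounded the sensitivity of multipinhole systems at a given resolution. Adaptive cameras were proposed in [2], and simulations favoring high-sensitivity collimators were reported in [21].

In this paper we optimize over the collimator and the algorithm together, in the model of Section 2. Let $\delta$ be the worst-case expected squared $L^2$ error. For a sharp reconstruction of a piecewise constant phantom with correct intensities, $\delta$ is comparable to the mean displacement of the edges. Our results are summarized below.

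| Collimator and reconstruction | Images | Dose for error $\delta$ |
|---|---|---|
| Best adaptive collimator, best algorithm | piecewise Lipschitz | $\asymp\delta^{-4}$ |
| The same | piecewise constant | $\delta^{-4}$, up to a logarithm |
| The same, with sensitivity at most $\delta^2$ | piecewise Lipschitz | $\asymp\delta^{-5}$ |
| Best nonadaptive collimator, best linear method | either class | $\asymp\delta^{-7}$ |
| Wide parallel holes, box-constrained MAP-TV | piecewise constant | $O(\delta^{-5-\nu})$ |
| The same, then smoothed and sharpened | piecewise constant | $O(\delta^{-4-\nu})$ |

The last two rows assume a positive background, and the collimator profile in them depends on $\nu>0$. The first row is attained by a nonadaptive parallel-hole collimator. Thus pinholes, slats, coded apertures and feedback cannot improve the order of the worst-case dose. The third row shows that matching the hole width to the desired edge accuracy wastes a factor $\delta^{-1}$.

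There are seven sections. Section 2 describes the model, and Section 3 proves the lower bounds. Section 4 constructs the optimal collimator and algorithm. Section 5 treats the Poisson-TV model, and Section 6 treats linear methods. Section 7 records the limitations of the results.

## 2 Collimated Poisson Model for SPECT Reconstruction

In this section we describe the admissible cameras, the images and the risk.

Let $\mathbb B(x,r)$ denote an open ball in $\mathbb R^3$. The patient lies in $\Omega:=\mathbb B(0,1)$, and the detector is the sphere $\Sigma:=\{y:|y|=2\}$. We write $d\theta$ for the uniform probability measure on $\mathbb S^2$, $dy$ for one half of the area measure on $\Sigma$, and $\Pi_\theta$ for the orthogonal projection onto $\theta^\perp$. The line integral and the obliquity factor are
$$Xf(y,\theta):=\int_{\mathbb R}f(y+r\theta)\,dr,\qquad \eta(y,\theta):=|y\cdot\theta|/2 .$$
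Since $\Pi_\theta$ maps $\Sigma$ two-to-one onto a disc with Jacobian $\eta$,
$$\int_\Sigma h(\Pi_\theta y)\,\eta(y,\theta)\,dy=\int_{\{q\in\theta^\perp:\,|q|<2\}}h(q)\,dq. \tag{1}$$

A *collimator* is a measurable function $w:T\times\Sigma\times\mathbb S^2\to[0,1]$, where $(T,dt)$ is a probability space of camera positions. In position $t$, a photon heading for $y$ along the line with direction $\pm\theta$ is transmitted with probability $\frac12(w(t,y,\theta)+w(t,y,-\theta))$. Every absorbing structure between the patient and the detector has this form. The *sensitivity* of $w$ is $\sup_{y,\theta}\int w\,dt$.

For a known background level $\gamma\ge0$, set
$$A_wf(t,y):=\int w\,Xf\,\eta\,d\theta,\qquad \gamma_w(t,y):=\gamma\int w\,d\theta .$$
A *scan with dose $D$* produces a Poisson process on $T\times\Sigma$ with intensity $D(A_wf+\gamma_w)$. By (1), the open collimator $w\equiv1$ records on average $D\int f$ tracer photons, which is all that are emitted. In polar coordinates, with $e:=(x-y)/|x-y|$,
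$$A_wf(t,y)=\int\alpha_w(t,y,x)f(x)\,dx,\qquad \alpha_w:=\frac{(w(t,y,e)+w(t,y,-e))\,\eta(y,e)}{4\pi|x-y|^2}. \tag{2}$$
In particular, $0\le\alpha_w\le1$ for $x\in\Omega$.

A *protocol* consists of any finite number of scans with total dose at most $D$. The collimator and dose of each scan may depend on all earlier data and on independent randomness.

We next specify the images. Fix $M\ge2$ and a sufficiently small $\varrho>0$. An *interface* is a compact $C^2$ surface $\Gamma\subset\Omega$ without boundary, not necessarily connected, with reach at least $\varrho$. That is, every point at distance less than $\varrho$ from $\Gamma$ has a unique nearest point on it.

Let $\mathcal F$ consist of the functions $f:\mathbb R^3\to[0,M]$ that vanish outside $\Omega$ and are $M$-Lipschitz on each component of $\mathbb R^3\setminus\Gamma$ for some interface $\Gamma$. Let $\mathcal F_0\subset\mathcal F$ consist of those that are constant on each component. For $\mathcal G\subset\mathcal F$, define
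$$R(\mathcal G;D,\sigma):=\inf\ \sup_{f\in\mathcal G}\ \mathbb E\|\hat f-f\|_{L^2(\Omega)}^2 .$$
The infimum is over all estimators $\hat f$ and all protocols whose collimators have sensitivity at most $\sigma\in(0,1]$. The choice $\sigma=1$ imposes no restriction.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\varrho,M,\gamma$ and on the fixed quantities $\psi,p,\nu$ introduced later. We write $\tau(x):=\operatorname{dist}(x,\Gamma)$, $dS$ for area on $\Gamma$, and $\mathbf n$ for a continuous unit normal. We use two standard consequences of positive reach [8].

**(G1)** Within a fixed distance of $x_0\in\Gamma$, in orthonormal coordinates $(\bar x,x_3)$ centered at $x_0$, the surface is a graph $x_3=h(\bar x)$ with $|h|\lesssim|\bar x|^2$ and $|\nabla h|\lesssim|\bar x|$.

**(G2)** The map $(x_0,r)\mapsto x_0+r\mathbf n(x_0)$, $|r|<\varrho/2$, is a $C^1$ diffeomorphism onto $\{\tau<\varrho/2\}$, with Jacobian comparable to $1$ and $\tau=|r|$.

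Consequently $S(\Gamma\cap\mathbb B(x,r))\lesssim\min\{r^2,1\}$, and $\{\tau<r\}$ has volume $O(r)$ for $r\le1$.

## 3 Lower Bounds for Arbitrary Collimators

We show in this section that a detector point has a limited amount of information to divide among the features it sees. We combine this fact with Assouad's method [20]. To handle adaptivity, we sum the divergences over all features, as in [1].

**Lemma 3.1.** *Let $U:=\mathbb B(0,1/2)$ and let $f_0\ge1$ on $\mathbb B(0,3/4)$. Let $\varphi_1,\dots,\varphi_J\ge0$ be translates of one another with disjoint supports in $U$, and suppose that $f_\omega:=f_0+\sum_j\omega_j\varphi_j\in\mathcal G$ for all $\omega\in\{0,1\}^J$. Put $\bar\varphi:=\sum_j\varphi_j$ and*
$$I_1:=\frac{D\|\varphi_1\|_1}{J}\int_\Sigma\sup_\theta X\bar\varphi(y,\theta)\,dy,\qquad I_2:=\sigma D\iint\frac{\varphi_1(x)\varphi_1(x')}{|x-x'|^2}\,dx\,dx' .$$
*If $\min\{I_1,I_2\}\le1/2$, then $R(\mathcal G;D,\sigma)\ge J\|\varphi_1\|_2^2/16$.*

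*Proof.* For a collimator $w$, let
$$i_j(w):=\iint\frac{(A_w\varphi_j)^2}{A_wf_0}\,dt\,dy,\qquad 0/0:=0.$$
Every line meeting $U$ has $Xf_0\ge1$. Hence $A_w\bar\varphi\le(\sup_\theta X\bar\varphi)A_wf_0$. Also $A_w\varphi_j\le\|\varphi_1\|_1$ by (2). Together these give $J^{-1}\sum_ji_j(w)\le I_1/D$.

The Cauchy–Schwarz inequality gives $(A_w\varphi_j)^2\le A_wf_0\int w(X\varphi_j)^2\eta\,d\theta$. By (1) and polar coordinates,
$$i_j(w)\le\sigma\iint(X\varphi_j)^2\eta\,d\theta\,dy=\frac{I_2}{2\pi D}.$$

Now fix a protocol with doses $D_k$ and collimators $w_k$. Let $\mathbb P_\omega$ be the law of its record under $f_\omega$, and let $\omega^j$ be $\omega$ with its $j$-th entry changed. Poisson processes with intensities $\mu,\mu'$ have Kullback–Leibler divergence at most $\int(\mu-\mu')^2/\mu'$. The chain rule therefore yields
$$\frac1J\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\mathbb E_\omega\sum_k\frac{D_k}J\sum_ji_j(w_k)\le\frac12 .$$
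By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$, averaged over $j$ and $\omega$, is at most $1/2$. Thus every estimator of a uniformly random $\omega$ makes at least $J/4$ errors in expectation.

Given $\hat f$, estimate $\omega_j$ by the better $L^2$ fit on the support of $\varphi_j$. Each error contributes at least $\|\varphi_1\|_2^2/4$ to the loss. ∎

We apply the lemma to small bumps and to thin plates. The plates have the parabolic scaling used in [4].

**Theorem 3.2.** *If $\sigma D$ is sufficiently large, then*
$$R(\mathcal F;D,\sigma)\gtrsim D^{-1/4}+(\sigma D)^{-1/3},$$
$$R(\mathcal F_0;D,\sigma)\gtrsim(D\ln D)^{-1/4}+(\sigma D\ln(\sigma D))^{-1/3}.$$

*Proof.* For the first bound, let $f_0:=1_{\mathbb B(0,3/4)}$. Place $J\asymp b^{-3}$ disjoint bumps $\varphi_j(x):=(b-|x-x_j|)_+$ in $U$. Then $\|\varphi_1\|_1\asymp b^4$ and $X\bar\varphi\le b$, so
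$$I_1\lesssim Db^8,\qquad I_2\lesssim\sigma Db^6,\qquad J\|\varphi_1\|_2^2\asymp b^2 .$$
Apply Lemma 3.1 with $b:=c\max\{D^{-1/8},(\sigma D)^{-1/6}\}$.

For the second bound, fix a smooth body $E\subset U\cap\{x_3\le0\}$ whose boundary contains a disc in the plane $x_3=0$. Let $f_0:=1_{\mathbb B(0,3/4)}+1_E$. Choose a nonzero smooth function $0\le\phi\le1$ supported in the planar unit disc. Over a smaller concentric disc, place $J\asymp b^{-2}$ disjoint plates
$$\varphi_j:=1\{0<x_3<c\,b^2\phi((\bar x-\bar x_j)/b)\}.$$
These perturb $\partial E$ by $O(c)$ in $C^2$. Hence $f_\omega\in\mathcal F_0$ when $c$ and $\varrho$ are small.

The plates lie in the slab $U\cap\{0\le x_3\le b^2\}$. A line through $y\in\Sigma$ that meets this slab has $|\theta_3|\ge(|y_3|-b^2)/3$. Therefore
$$\sup_\theta X\bar\varphi(y,\theta)\lesssim\frac{b^2}{b^2+|y_3|}.$$
The integral of the right side over $\Sigma$ is $O(b^2\ln(1/b))$. The integral of $|x-x'|^{-2}$ over $x'$ in the slab is also $O(b^2\ln(1/b))$, uniformly in $x$. Each plate has volume comparable to $b^4$, so
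$$I_1\lesssim Db^8\ln(1/b),\qquad I_2\lesssim\sigma Db^6\ln(1/b),\qquad J\|\varphi_1\|_2^2\asymp b^2 .$$
Take $b:=c\max\{(D\ln D)^{-1/8},(\sigma D\ln(\sigma D))^{-1/6}\}$. ∎

## 4 Collimator Design and Reconstruction Algorithm

We now construct a collimator and an algorithm that attain the first bound of Theorem 3.2.

Fix an integer $p\ge3$. For a small aperture $a>0$, let $\kappa_a(t,\theta)$ be the kernel of $(I-a^2\Delta)^{-p}$ on $\mathbb S^2$. In terms of the Legendre polynomials,
$$\kappa_a(t,\theta)=\sum_{l\ge0}(2l+1)\big(1+a^2l(l+1)\big)^{-p}P_l(t\cdot\theta).$$
It is a mixture of heat kernels, so it is nonnegative and has integral one. The series and Bernstein's inequality for spherical harmonics give
$$\max\kappa_a\asymp a^{-2},\qquad|\nabla_\theta^j\kappa_a|\lesssim a^{-2-j}\quad(0\le j\le p). \tag{3}$$

The *parallel-hole collimator of aperture $a$* is defined by $T:=\mathbb S^2$ and
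$$w(t,y,\theta):=\sigma'\kappa_a(t,\theta),\qquad 0<\sigma'\le\sigma_a:=1/\max\kappa_a\asymp a^2 .$$
In position $t$, all its holes point in the direction $t$, and its sensitivity is $\sigma'$. Put $N:=\sigma'D$ and $Af:=\int\kappa_a\,Xf\,\eta\,d\theta$. The recorded events $\zeta_i=(t_i,y_i)$, $1\le i\le n$, have intensity $N(Af+\gamma)$. The dependence of the blur on depth is retained exactly.

Fix a smooth, radial, radially nonincreasing probability density $\psi$ supported in the unit ball, and let $\psi_a:=a^{-3}\psi(\cdot/a)$. Its plane integrals $\Psi(r):=\int\psi(\bar x,r)\,d\bar x$ are even and nonincreasing in $|r|$. Writing $\psi(s)$ for the radial profile, we have
$$\Psi(0)-\Psi(r)=2\pi\int_0^{|r|}\psi(s)s\,ds\asymp r^2\qquad(|r|\le1). \tag{4}$$

Let $k$ be the radial function on $\mathbb R^2$ with Fourier transform $|\xi|\hat\psi(\xi,0)/\pi$. It is smooth, and it and its derivatives are $O((1+|q|)^{-3})$. We also regard it as a radial function on $\mathbb R^3$. The identity $\int\int_{\theta^\perp}h\,d\xi\,d\theta=\int_{\mathbb R^3}h(\xi)/(2|\xi|)\,d\xi$ gives the classical backprojection formula [18]
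$$\int k(\Pi_\theta x)\,d\theta=\psi(x). \tag{5}$$
Define
$$\Phi_x(t,y):=(I-a^2\Delta_t)^p\Big[a^{-3}k\Big(\frac{\Pi_t(y-x)}a\Big)\Big],\qquad G_x(t,y):=\big(a+|\Pi_t(y-x)|\big)^{-3}.$$

**Lemma 4.1.** *For every bounded $v$ vanishing outside $\Omega$,*
$$\iint\Phi_x\,Av\,dt\,dy=(\psi_a*v)(x). \tag{6}$$
*Moreover, for $|x|,|x'|\le3/2$ and $0\le j\le2$,*
$$|\nabla_x^j\Phi_x|\lesssim a^{-j}G_x,\qquad\iint G_xG_{x'}\,dt\,dy\lesssim a^{-2}(a+|x-x'|)^{-2}. \tag{7}$$

*Proof.* Integration against $\kappa_a$ in $t$ cancels $(I-a^2\Delta_t)^p$. Then (1) and (5) give (6). Each derivative in $t$ or $x$ costs a factor $O(1/a)$, which proves the first bound in (7).

For the second bound, fix $t$ and substitute $q=\Pi_ty$. The measure $dy$ becomes $(1-|q|^2/4)^{-1/2}dq$. The region $|q|\ge7/4$ contributes $O(1)$. On the remaining region the density is bounded, and the contribution is at most $Ca^{-4}(1+|\Pi_t(x-x')|/a)^{-3}$. The last factor has average $O(a^2/(a+|x-x'|)^2)$ over $t$. ∎

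For a continuous function $F$, let $F^+(x)$ and $F^-(x)$ be its maximum and minimum on the closed ball of radius $2a$ about $x$. Let $\mathcal K_aF(x)$ be whichever of these is closer to $F(x)$, with a fixed rule for ties. This is the sharpening filter of Kramer and Bruckner [13].

**Algorithm 1** (Sharpened Backprojection)

> Step 1: Perform one scan with the parallel-hole collimator of aperture $a$.
>
> Step 2: $F(x)\leftarrow N^{-1}\sum_i\Phi_x(\zeta_i)-\gamma\iint\Phi_x\,dt\,dy$.
>
> Step 3: $\hat f\leftarrow\mathcal K_aF$.

Smoothing at scale $a$ followed by thresholding moves a regular edge by only $O(a^2)$, a fact familiar from threshold dynamics [17]. The next lemma extends this to noisy images with unknown, variable contrast.

**Lemma 4.2.** *Let $f\in\mathcal F$, let $F$ be continuous, and let $a$ be sufficiently small. If $e^*(x):=\max_{|x'-x|\le3a}|F-\psi_a*f|(x')$, then*
$$\|\mathcal K_aF-f\|_{L^2(\Omega)}^2\lesssim a^2+\int_\Omega(e^*)^2dx+a\int_\Gamma e^*\,dS .$$

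*Proof.* Fix $x\in\Omega\setminus\Gamma$, and set $\epsilon:=Ca+\max_{|x'-x|\le2a}|F-\psi_a*f|(x')$. If $\tau(x)\ge3a$, both $F^\pm(x)$ are within $\epsilon$ of $f(x)$.

Suppose that $\tau:=\tau(x)<3a$. Let $H$ be the local side of $\Gamma$ not containing $x$. On $\mathbb B(x,3a)$ we have $f=f(x)+j1_H+O(a)$ for a number $j$ with $|j|\le M$. By symmetry, assume $j\ge0$. With $q:=\psi_a*1_H$,
$$|F-f(x)-jq|\le\epsilon\quad\text{on }\overline{\mathbb B}(x,2a).$$
The minimum of $q$ on this ball is zero, so $|F^-(x)-f(x)|\le\epsilon$. If the filter selects $F^+(x)$ instead, and $q^+$ is the maximum of $q$ on the ball, then
$$jq^+\le2jq(x)+4\epsilon,\qquad|F^+(x)-f(x)|\le jq^++\epsilon .$$

When $\tau\ge a$, we have $q(x)=0$, and the error is at most $5\epsilon$. When $\tau<a$, we have $q^+=1$. If also $\tau\ge2Ca^2$, then (G1) gives
$$1-2q(x)\ge2\int_0^{(\tau-Ca^2)/a}\Psi(r)\,dr\gtrsim\tau/a,$$
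and hence $j\lesssim a\epsilon/\tau$. This last bound is automatic when $\tau<2Ca^2$, because $\epsilon\gtrsim a$. In all cases,
$$|\mathcal K_aF(x)-f(x)|^2\lesssim\epsilon^2+1_{\{\tau<a\}}\min\{1,(a\epsilon/\tau)^2\}.$$
For $x=x_0+r\mathbf n(x_0)$ with $|r|<a$, we have $\epsilon\le Ca+e^*(x_0)$. The integral of the last term in $r$ is therefore $O(a^2+ae^*(x_0))$. Integrating over $\Gamma$ by (G2) completes the proof. ∎

We can now identify the minimax risk.

**Theorem 4.3.** *If $\sigma\in(0,1]$ and $\sigma D$ is sufficiently large, then*
$$R(\mathcal F;D,\sigma)\asymp D^{-1/4}+(\sigma D)^{-1/3}.$$
*The upper bound is attained by Algorithm 1 with $a^2:=D^{-1/4}+(\sigma D)^{-1/3}$ and $\sigma':=\min\{\sigma,\sigma_a\}$.*

*Proof.* The lower bound is Theorem 3.2. By Lemma 4.1, $e:=F-\psi_a*f$ has mean zero, and $\mathbb E|\nabla^je(x)|^2\lesssim a^{-4-2j}/N$ for $j\le2$. The Sobolev inequality on a ball of radius $3a$ gives, for $x\in\Omega$,
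$$\mathbb E\,e^*(x)^2\lesssim\sum_{j\le2}a^{2j-3}\int_{\mathbb B(x,3a)}\mathbb E|\nabla^je|^2\lesssim\frac1{a^4N}. \tag{8}$$
Our choice of $a$ ensures that $N\asymp\min\{\sigma D,a^2D\}\ge a^{-6}$. Thus $\mathbb E\,e^*(x)^2\lesssim a^2$, and Lemma 4.2 bounds the risk by $Ca^2$. ∎

In particular, the least dose for error $\delta$ on $\mathcal F$ is of order $\delta^{-4}$, and attaining it requires $\sigma\gtrsim\delta$. For our parallel-hole collimators this forces $a\gtrsim\delta^{1/2}$.

## 5 TV-Regularized MAP Reconstruction with Wide Apertures

In this section we analyze the Poisson-TV model. We assume throughout that $\gamma>0$ and $f\in\mathcal F_0$, and we use the collimator of Section 4 with $\sigma'=\sigma_a$.

Call $u\in BV(\mathbb R^3)$ *admissible* if $0\le u\le M$ and $u$ vanishes outside $\Omega$. Let $\mathrm{TV}(u):=|\nabla u|(\mathbb R^3)$ be its isotropic total variation. Let $\hat u$ be any measurably chosen admissible minimizer of
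$$\mathcal L(u)+\lambda\mathrm{TV}(u),\qquad\mathcal L(u):=\iint Au\,dt\,dy-\frac1N\sum_i\ln\big(Au(\zeta_i)+\gamma\big). \tag{9}$$
Minimizers exist by compactness in $BV$. This is the continuous, list-mode form of the model in [14], with the additional bound $u\le M$.

Fix $\nu\in(0,1]$ and $m\in\{3,4\}$, and choose
$$p\ge60/\nu,\qquad\lambda:=a^m,\qquad N:=a^{-2m-\nu},\qquad\ell:=\ln(1/a). \tag{10}$$
We take $a$ sufficiently small. We measure the data error and the variation away from the true edges by
$$\rho(u):=\|A(u-f)\|_{L^2(dt\,dy)},\qquad V(u):=\int\min\{\tau^2/a^2,1\}\,d|\nabla u| .$$
The first lemma shows that these two quantities control the image error.

**Lemma 5.1.** *Let $u$ be admissible, let $v:=u-f$, and define $e^*$ as in Lemma 4.2 with $F:=\psi_a*u$. Then*
$$\|e^*\|_{L^2(\mathbb R^3)}\lesssim\frac{\rho(u)}a,\qquad\int_\Gamma\big(e^*+a|\nabla\psi_a*v|\big)\,dS\lesssim\frac{\sqrt\ell\,\rho(u)}a, \tag{11}$$
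$$\|v\|_1\lesssim\frac{\rho(u)}a+a\sqrt{V(u)\mathrm{TV}(u)} . \tag{12}$$

*Proof.* The function $e^*$ vanishes outside $\mathbb B(0,5/4)$. On that ball, Lemma 4.1 gives
$$e^*(x)+a|\nabla\psi_a*v(x)|\lesssim\iint G_x|Av|\,dt\,dy,$$
since $G_{x'}\asymp G_x$ for $|x-x'|\le3a$. Schur's test applied to the Gram kernel in (7) proves the first bound in (11). The second follows from
$$\Big\|\int_\Gamma G_x\,dS(x)\Big\|_2^2\lesssim a^{-2}\int_\Gamma\int_\Gamma\frac{dS(x)\,dS(x')}{(a+|x-x'|)^2}\lesssim a^{-2}\ell .$$

Off $\Gamma$ we have $\nabla v=\nabla u$. Hence
$$\int_{\{\tau\ge2a\}}|v|\le\|\psi_a*v\|_1+a|\nabla u|(\{\tau\ge a\})\lesssim\rho(u)/a+aV(u).$$
On almost every normal segment, on either side of $\Gamma$,
$$\int_0^{2a}|v|\,dr\le2\int_{2a}^{3a}|v|\,dr+\int_{(0,3a)}r\,d|\partial_rv| .$$
Integrate over $\Gamma$ using (G2). By the Cauchy–Schwarz inequality, the last term contributes $O(a\sqrt{V(u)\mathrm{TV}(u)})$. Since $V\le\mathrm{TV}$, this proves (12). ∎

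We next construct an approximate dual certificate. Certificates are standard in the analysis of TV regularization [3, 6], and their quadratic decay is used for point sources in [5]. The key property here is that the defect is only $O(a^2)$.

**Lemma 5.2.** *Every admissible $u$ satisfies*
$$\mathrm{TV}(u)-\mathrm{TV}(f)\ge cV(u)-Ca^2-C\sqrt\ell\,\rho(u)/a .$$

*Proof.* The jump of $f$ is constant on each component of $\Gamma$. Orient $\mathbf n$ so that $\nabla f=\mathbf n|\nabla f|$, and define
$$z_0:=\frac a{\Psi(0)}\,\psi_a*(\mathbf n\,dS).$$
This field vanishes where $\tau\ge a$. Where $\tau<a$, use (G1) at the nearest point of $\Gamma$. On the relevant part of the graph, $|h|\le Ca^2$ and the area element is at most $1+Ca^2$. Radial monotonicity of $\psi$ gives
$$|z_0|\le(1+Ca^2)\,\Psi\big((\tau-Ca^2)_+/a\big)/\Psi(0).$$
On $\Gamma$, the same coordinates give $z_0\cdot\mathbf n\ge\Psi(Ca)/\Psi(0)$.

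Now use (4) and $(\tau-Ca^2)_+^2\ge\tau^2/2-C^2a^4$. For a large enough $C'$, the field $z:=z_0/(1+C'a^2)$ satisfies
$$|z|\le1-c\min\{\tau^2/a^2,1\}\ \text{ on }\mathbb R^3,\qquad z\cdot\mathbf n\ge1-Ca^2\ \text{ on }\Gamma .$$
Thus $\mathrm{TV}(u)\ge cV(u)+\int z\cdot\nabla u$ and $\int z\cdot\nabla f\ge\mathrm{TV}(f)-Ca^2$. Finally,
$$\Big|\int z\cdot\nabla(u-f)\Big|\lesssim a\int_\Gamma|\nabla\psi_a*(u-f)|\,dS,$$
and (11) completes the proof. ∎

It remains to control the noise. Set $\mu:=Af+\gamma$ and
$$Ph:=\iint h\mu\,dt\,dy,\quad P_Nh:=\frac1N\sum_ih(\zeta_i),\quad s_u:=\frac{A(u-f)}\mu,\quad Q(u):=Ps_u^2+\lambda V(u).$$
Since $\gamma\le Au+\gamma\le\gamma+2M$, we have $1+s_u\asymp1$, $|s_u|\le C_0$ for a constant $C_0$, and $Ps_u^2\asymp\rho(u)^2$. Let $\mathcal U$ be the set of admissible $u$ with $\mathrm{TV}(u)\le N$. The next proof combines the projection argument of [7] with offset Rademacher averages [15].

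**Lemma 5.3.** *For each fixed $\beta>0$, the nonnegative random variable*
$$Y:=\sup_{u\in\mathcal U}\big[(P_N-P)\ln(1+s_u)-\beta Q(u)\big]$$
*satisfies $\mathbb EY\le C_\beta\lambda^2a^{-2}$.*

*Proof.* We first express $s_u$ in terms of $\nabla(u-f)$. Let $\alpha$ be the kernel (2) of $A$. Let $0\le\chi\le1$ be a smooth cutoff equal to one on $\Omega$ and supported in $\mathbb B(0,3/2)$. Using the Newtonian potential in $x$, define $B:=-\nabla\Delta^{-1}(\chi\alpha)$. Integration by parts gives
$$A(u-f)(\zeta)=\int B(\zeta,x)\cdot\nabla(u-f)(dx).$$
By (3), $|\nabla_x^jB|\lesssim a^{-2-j}$ for $j\le p$. For $|x|\le1$, we also have
$$|B(t,y,x)|\lesssim\int\kappa_a(t,\theta)\int_{\mathbb R}\frac{dr}{|x-y-r\theta|^2}\,d\theta=\pi\int\frac{\kappa_a(t,\theta)}{|\Pi_\theta(x-y)|}\,d\theta .$$
Split $1/|\Pi_\theta(x-y)|$ according to whether it exceeds $1/a$. The lower part has squared $L^2(d\theta)$ norm $O(\ell)$, and the upper part has $L^1(d\theta)$ norm $O(a)$. Young's inequality and (3) give
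$$\|B(\cdot,x)\|_\infty\lesssim a^{-1},\qquad\|B(\cdot,x)\|_2^2\lesssim\ell . \tag{13}$$

Cover $\{\tau<a\}$ by $O(a^{-2-\nu})$ grid cubes of side $a^{1+\nu/3}$. On this set, replace $B$ by its Taylor polynomial in $x$ of degree $p-1$ about the center of the cube. At the other points of $\overline\Omega$, replace $x$ by a nearest point of an $a^{21}$-net of $\overline\Omega$. Both replacements have uniform error $O(a^{18})$, by (10).

The measure $\nabla(u-f)$ has mass at most $V(u)$ on $\{\tau\ge a\}$, and total mass $O(N)=O(a^{-9})$. Hence every $u\in\mathcal U$ has a decomposition $s_u=h_1+h_2+h_3$ with these properties:

- $h_1$ belongs to a fixed space $\mathbb W$ of dimension $d\lesssim a^{-2-\nu}$.
- $h_2$ is a linear combination of a fixed set $\mathcal H$ of $O(a^{-63})$ functions, and its coefficients have absolute sum at most $\sqrt3\,V(u)$.
- $\|h_3\|_\infty\lesssim a^9$.

By (13), every $h\in\mathcal H$ satisfies $\|h\|_\infty\lesssim1/a$ and $Ph^2\lesssim\ell$.

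We next symmetrize. Let $\varepsilon_i$ be independent random signs, and put
$$\Theta(K):=\mathbb E\sup_{u\in\mathcal U}\Big[\frac KN\sum_i\varepsilon_is_u(\zeta_i)-Q(u)\Big],\qquad K\ge0 .$$
This function is finite and convex. Since $f\in\mathcal U$, it is nonnegative and $\Theta(0)=0$, so it is nondecreasing. If $g$ is $L$-Lipschitz on the range of the $s_u$, then
$$\mathbb E\sup_{u\in\mathcal U}\big[(P_N-P)g(s_u)-\beta Q(u)\big]\le\beta\,\Theta(2L/\beta). \tag{14}$$
Indeed, Jensen's inequality allows us to replace $P$ by an independent copy of $P_N$. The difference of the two copies has the law of the sum of two independent, randomly signed copies. We then use the contraction principle [16], which states that
$$\mathbb E_\varepsilon\sup_u\Big[c(u)+\sum_i\varepsilon_ig(r_i(u))\Big]\le\mathbb E_\varepsilon\sup_u\Big[c(u)+L\sum_i\varepsilon_ir_i(u)\Big]$$
for arbitrary real functions $c,r_i$. By (14), it suffices to prove that $\Theta(K)\lesssim\lambda^2a^{-2}$ for each fixed $K>0$.

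Condition on the events $\zeta_i$, and give $\mathbb R^n$ the inner product $\langle r,r'\rangle_N:=N^{-1}\sum_ir_ir_i'$. Let $\Lambda$ be the orthogonal projection onto the restriction of $\mathbb W$ to these events. Put $W:=\max_{h\in\mathcal H}|\langle\varepsilon,(I-\Lambda)h\rangle_N|$. Then
$$\langle\varepsilon,s_u\rangle_N\le\|\Lambda\varepsilon\|_N(P_Ns_u^2)^{1/2}+\sqrt3\,WV(u)+Ca^9n/N, \tag{15}$$
and $\mathbb E\|\Lambda\varepsilon\|_N^2\le d/N\lesssim\lambda^2a^{-2}$.

For $h\in\mathcal H$, the exponential formula for Poisson processes gives
$$\mathbb P(P_Nh^2>2Ph^2+1)\le e^{-cNa^2}.$$
Hoeffding's inequality and a union bound then give, for each fixed $c'>0$,
$$\mathbb P(W>c'\lambda)\lesssim a^{-63}\big(e^{-cNa^2}+e^{-cN\lambda^2/\ell}\big).$$
Since $N\lambda^2=a^{-\nu}$, this decays faster than every power of $a$. Also $W\lesssim n/(aN)$ always, so the Cauchy–Schwarz inequality gives $N\,\mathbb E(W-c'\lambda)_+\lesssim a^9$.

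Let $\beta':=\min\{1/2,K/(8C_0)\}$. From (15), Young's inequality and $V(u)\le N$,
$$K\langle\varepsilon,s_u\rangle_N-Q(u)\le\frac{K^2}{4\beta'}\|\Lambda\varepsilon\|_N^2+\Big[\beta'(P_N-P)s_u^2-\frac{Q(u)}2\Big]+N\Big(\sqrt3KW-\frac\lambda2\Big)_++CKa^9\frac nN .$$
By (14), the expected supremum of the bracket is at most $\frac12\Theta(8\beta'C_0)\le\frac12\Theta(K)$. Therefore $\Theta(K)\le\frac12\Theta(K)+C_K\lambda^2a^{-2}$, as required. ∎

Combining the three lemmas gives the error bounds for the MAP estimate.

**Theorem 5.4.** *Let $\gamma>0$, choose the parameters as in (10), and let $\hat u$ solve (9). For sufficiently small $a$, the following bounds hold uniformly over $f\in\mathcal F_0$.*

*(i) If $m=3$, so that $D\asymp a^{-8-\nu}$, then*
$$\mathbb E\|\mathcal K_a(\psi_a*\hat u)-f\|_{L^2(\Omega)}^2\lesssim a^2\ln(1/a).$$

*(ii) If $m=4$, so that $D\asymp a^{-10-\nu}$, then*
$$\mathbb E\|\hat u-f\|_2^2\le M\,\mathbb E\|\hat u-f\|_1\lesssim a^2\sqrt{\ln(1/a)}.$$

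*Proof.* Comparison with $f$ in (9) gives $\lambda\mathrm{TV}(\hat u)\lesssim1+n/N$. Since $\lambda N\ge a^{-3}$, the event $\hat u\notin\mathcal U$ has exponentially small probability. Both losses are bounded, so we may restrict all expectations to the event $\hat u\in\mathcal U$.

For every admissible $u$,
$$\mathcal L(u)-\mathcal L(f)=P\big(s_u-\ln(1+s_u)\big)-(P_N-P)\ln(1+s_u),$$
and the first term is at least $cPs_u^2$. Minimality therefore implies
$$cPs_{\hat u}^2+\lambda\big(\mathrm{TV}(\hat u)-\mathrm{TV}(f)\big)\le Y+\beta Q(\hat u). \tag{16}$$
Fix $\beta$ sufficiently small. Since $V\le\mathrm{TV}$, inequality (16) and Lemma 5.3 give $\mathbb E\,\mathrm{TV}(\hat u)\lesssim1+\lambda a^{-2}\lesssim1$.

Inserting Lemma 5.2 into (16) and using Young's inequality gives
$$Q(\hat u)\lesssim Y+\lambda a^2+\lambda^2a^{-2}\ell .$$
Because $\lambda\ge a^4$, it follows that
$$\mathbb E\rho(\hat u)^2\lesssim\lambda^2a^{-2}\ell,\qquad\mathbb EV(\hat u)\lesssim\lambda a^{-2}\ell . \tag{17}$$

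For $m=3$, Lemma 4.2 and (11) bound the loss by $C(a^2+a^{-2}\rho(\hat u)^2+\sqrt\ell\,\rho(\hat u))$. By (17), its expectation is $O(a^2\ell)$. For $m=4$, insert (17) into (12) and apply the Cauchy–Schwarz inequality. ∎

Choosing $a^2\ln(1/a)\asymp\delta$ gives the doses $O(\delta^{-4-\nu})$ and $O(\delta^{-5-\nu})$ stated in the introduction. Part (ii) shows that, at that dose and up to a logarithm, the convex model alone reduces the error to the square of the collimator blur.

## 6 Comparison with Linear Reconstruction

We finally determine how much dose nonlinear reconstruction saves. A *linear method* consists of one nonadaptive scan and an estimator $\hat f=H_0+\sum_iH(\zeta_i)$, where $H_0\in L^2(\Omega)$ and $H:T\times\Sigma\to L^2(\Omega)$ are deterministic. The collimator, $H_0$ and $H$ may all depend on $D$.

**Theorem 6.1.** *For large $D$, the minimax risk of linear methods over all collimators is of order $D^{-1/7}$, on both $\mathcal F$ and $\mathcal F_0$.*

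*Proof.* For the upper bound, omit Step 3 of Algorithm 1 and take $\sigma'=\sigma_a$. The squared bias is $O(a)$ by (G2), and the variance is $O(a^{-6}/D)$ by (8). Choose $a:=D^{-1/7}$.

For the lower bound, suppose that a linear method has risk at most $R>0$ on the phantoms
$$1_{\mathbb B(0,3/4)}+1_{\mathbb B(x,r)},\qquad|x|\le1/8,\quad1/4\le r\le3/8 .$$
Its variance at such a phantom $f$ is $D\iint\|H\|_2^2(A_wf+\gamma_w)\,dt\,dy$. By (2), $\|\alpha_w(t,y,\cdot)\|_{L^2(U)}^2\le A_wf(t,y)$. Hence
$$\iint\|H\|_2\,\|\alpha_w\|_{L^2(U)}\,dt\,dy\lesssim\sqrt{R/D}. \tag{18}$$

Let $Lv:=D\iint H\,A_wv\,dt\,dy$. For $b\le1/16$, define
$$g_x:=1_{\mathbb B(x,1/4+2b)}-2\cdot1_{\mathbb B(x,1/4+b)}+1_{\mathbb B(x,1/4)} .$$
Then $\|g_x\|_2^2\asymp b$, and the bias bound gives $\|Lg_x-g_x\|_2\le4\sqrt R$. Take $b:=CR$ with $C$ large. If $b>1/16$, there is nothing to prove. Otherwise $\langle Lg_x,g_x\rangle\gtrsim b$.

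The derivative in $r$ of the Fourier transform of $1_{\mathbb B(0,r)}$ is $4\pi r\sin(r|\xi|)/|\xi|$. The second derivative is therefore bounded, so $|\hat g_0|\lesssim b^2$. Plancherel's theorem gives $\int\langle v,g_x\rangle^2dx\lesssim b^4\|v\|_2^2$ for every $v\in L^2$. Applying this to $H$ and to $\alpha_w1_U$, and using (18), we obtain
$$b\lesssim\int_{|x|\le1/8}\langle Lg_x,g_x\rangle\,dx\lesssim Db^4\iint\|H\|_2\,\|\alpha_w\|_{L^2(U)}\,dt\,dy\lesssim b^4\sqrt{DR}.$$
Since $b\asymp R$, this yields $DR^7\gtrsim1$. ∎

## 7 Concluding Remarks

In the model of Section 2, the least dose for squared error $\delta$ on piecewise Lipschitz images is of order $\delta^{-4}$, over all absorbing collimators and all algorithms. Wide parallel holes and one nonlinear filter attain it, saving a factor of order $\delta^{-3}$ over the best linear system. On piecewise constant phantoms with positive background, the box-constrained Poisson-TV estimate, followed by smoothing and the same filter, comes arbitrarily close to the optimal exponent.

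These results concern orders of magnitude and give no clinical constants. The upper bounds use all viewing directions rather than a circular orbit, and they omit attenuation and scatter. Section 5 concerns the exact minimizer of the continuous model and does not address voxel discretization or stopping rules. For the unfiltered TV estimate, we have proved only that its best dose exponent lies between 4 and 5. Whether it attains 4 remains open.
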